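# Truthful Shrinkage Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, Procaccia and Shah showed that, for an even number $n$ of symmetrically distributed samples, adding one fixed "phantom" sample gives a truthful estimator that dominates the median. We determine how large such an improvement can be when $d$ means are estimated at once, each from its own $n$ agents, who have single-peaked preferences over their own group's estimate. For Gaussian samples with known common variance and even $n$, we consider truthful estimators whose total mean squared error never exceeds that of the $d$ medians. The largest fraction of this error that they can remove at some mean vector is $\Theta(\min\{1,\,d\,n^{-1/2^d}\})$, with absolute constants. As $n\to\infty$, the fraction jumps from $o(1)$ to $1-o(1)$ at the solution of $d^{2^d}=n$. For odd $n\ge3$, no improvement is possible for any $d$ or any symmetric noise density with finite variance.

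## 1. Introduction

One of the best-known facts in statistics is that unrelated estimation problems are better solved together. Given Gaussian samples from $d\ge3$ populations, one can shrink the sample means toward an arbitrary point and lower the total mean squared error (MSE), whatever the true means are (Stein, 1956; James & Stein, 1961). If $d$ is large and the point is a good guess, almost all of the error disappears.

This advice is hard to follow when the samples come from people who care about the estimate. Caragiannis, Procaccia and Shah (2016), henceforth CPS, give the example of setting a building's temperature from a survey of its occupants. An occupant can profit from exaggerating if the answers are averaged, but not if their median is used. Shrinking the median toward a target brings the problem back, because the median occupant will exaggerate to undo the shrinkage.

CPS nevertheless found a small, truthful form of shrinkage. When $n$ is even, take the median of the samples and one arbitrary fixed value, called a *phantom*. On every symmetric distribution this is at least as accurate as the left or right median (their Proposition 3.4). For Gaussian samples it removes at best a $\Theta(n^{-1/2})$ fraction of the error. More phantoms help more when they are well placed, but they do harm otherwise.

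Now imagine surveying $d$ buildings. Occupants care only about their own building, so its phantoms may be chosen by looking at the other surveys. This leads to our question:

> *How much of the error of the sample medians can a truthful estimator remove, if its total MSE may never exceed theirs?*

### 1.1. Our Results

We begin with two limits that hold for symmetric noise densities with finite variance. If domination is required for all such noise distributions at once, the one-phantom improvement is exactly the best possible, for every $d$ (Proposition 3.2). If $n\ge 3$ is odd, the medians cannot be improved even when the noise distribution is known. More precisely, an estimator that loses at most $\varepsilon$ everywhere gains at most $(\beta^d-1)\varepsilon$ anywhere, for an explicit $\beta$ (Theorem 3.4). This factor is exact for Gaussian noise (Proposition 4.9).

Our main result (Theorem 4.2) concerns even $n$ and Gaussian noise of known variance. The largest fraction of the error that a dominating truthful estimator can remove at some mean vector is
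$$\Theta\big(\min\{1,\ d\,n^{-1/2^d}\}\big).$$
Thus the $n^{-1/2}$ of CPS becomes $n^{-1/4}$ with two groups and $n^{-1/8}$ with three. With about $\log_2\ln n$ groups, the fraction tends to one, and we locate this threshold to within $o(1)$ (Corollary 4.3). The estimators achieving these bounds are deterministic. All of our impossibility results allow randomization and do not assume anonymity.

### 1.2. Related Work

The closest work is that of CPS, whose one-phantom estimator is the base of our construction. We know of no stronger published domination result for truthful estimators. Phantoms originate with Moulin (1980). Ehlers et al. (2002) characterize randomized truthful rules on the line, and Lemma 2.2 reproves the small part of this structure that we need. Choosing the rule that an agent faces from the reports of other agents is a standard device in auction design (Goldberg et al., 2006).

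In multidimensional social choice, each agent cares about every coordinate. For rich separable preferences, unanimous truthful rules then decompose by coordinate (Border & Jordan, 1983). Recent work on Euclidean facility location (Barak, 2026; Jia, 2026) and truthful regression (Huang et al., 2026) studies worst-case approximation ratios. We study statistical risk, and our agents care about one coordinate each.

On the statistical side, Hodges and Lehmann (1952) and Bickel (1983) trade maximum risk against performance under a prior guess. Gutmann (1982) rules out Stein's phenomenon on finite sample spaces. Eliaz and Spiegler (2019) show that penalized estimation can create incentives to misreport. From Stein (1981) we borrow the method of proving domination by a pointwise inequality for an estimate of the risk.

## 2. Model and Truthful Estimators

Let $\mathcal D$ be the family of distributions that have a density, are symmetric about $0$, and have finite variance. There are $d$ groups of $n\ge2$ agents. An agent in group $i$ holds a private value $\theta_i+Z$. The noise variables $Z$ are i.i.d. from some $D\in\mathcal D$, and $\theta\in\mathbb R^d$ is unknown. An estimator $g=(g_1,\dots,g_d)$ is a measurable, possibly randomized, map from the $nd$ reports to $\mathbb R^d$.

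An agent in group $i$ with value $x$ has a utility $u(g_i)$ that is *single-peaked*: $u$ is nondecreasing up to $x$ and nondecreasing from $x$ on. We call $g$ *truthful* if reporting $x$ maximizes expected utility for every bounded such $u$, whatever the other reports are. Mixtures and translates of truthful estimators are truthful.

Let $R$ be the MSE of the median of one group. For even $n$ we use the left median, since the average of the two middle samples is not truthful.

**Definition 2.1.** *The saving of $g$ at $\theta$ is $S_g(\theta)=dR-\mathbb E_\theta\|g-\theta\|^2$. We say that $g$ dominates the medians for $D$ if $S_g(\theta)\ge0$ for all $\theta\in\mathbb R^d$.*

Let $F$ be the CDF of $D$, let $\bar F=1-F$, and put
$$b_k(u)=\binom nk\bar F(u)^kF(u)^{n-k},\qquad A_k=\int_0^\infty 2u\,b_k(u)\,du .$$
Thus $b_k(u)$ is the probability that exactly $k$ of $n$ noise variables exceed $u$, and $b_k(-u)=b_{n-k}(u)$. We have $A_0=\infty$ and $0<A_k<\infty$ for $k\geq1$. We use the convention $0\cdot\infty=0$. The sequence $A_k/\binom nk$ is strictly decreasing, because $\bar F\le F$ on $[0,\infty)$ and $0<\bar F<F$ on some interval.

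For any real random variable $V$,
$$\mathbb E V^2=\int_0^\infty 2u\,\big(\Pr[V>u]+\Pr[V\le -u]\big)\,du. \tag{1}$$
Hence the $\ell$th largest sample has MSE $\sum_{k\ge \ell}A_k+\sum_{k\ge n+1-\ell}A_k$. In particular,
$$R=A_*+2\sum_{k>n/2}A_k,$$
where $A_*=A_{n/2}$ for even $n$ and $A_*=0$ for odd $n$.

**Lemma 2.2.** *For every truthful one-group estimator $h$ there are numbers $q(t,k)\in[0,1]$, nonincreasing in $t$, such that for all $D\in\mathcal D$ and $\theta\in\mathbb R$,*
$$\mathrm{MSE}(h,\theta)=\sum_{k=0}^n\int_0^\infty 2u\,b_k(u)\big[q(\theta+u,k)+1-q(\theta-u,n-k)\big]du. \tag{2}$$

*Proof.* The utility $\mathbf 1[y>t]$ is single-peaked around every value above $t$, and $\mathbf 1[y\le t]$ is single-peaked around every other value. Applying truthfulness in both directions, we see that moving a report without crossing $t$ does not change $\Pr[h>t]$. This probability is therefore a function $q(t,J)$ of the set $J$ of agents who report above $t$.

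For $t<t'$, a profile with $J$ above $t'$ and everyone else below $t$ shows that $q(t,J)\ge q(t',J)$. Let $q(t,k)$ be the average of $q(t,J)$ over $|J|=k$. Then $\Pr_\theta[h>t]=\sum_kb_k(t-\theta)q(t,k)$, and (1) gives (2). ∎

Our constructions use the following truthful rules. For $1\le w\le n-1$ with $n+w$ odd, let $\mathrm{med}_{w,\alpha}$ be the median of the $n$ reports and $w$ copies of $\alpha$. The CPS estimator is $\mathrm{med}_{1,\alpha}$. Let $I_w$ be the set of the $w$ integers $k$ with $|k-n/2|\le(w-1)/2$, and put
$$H_w=\sum_{k\in I_w,\ k>n/2}(A_{n-k}-A_k),\qquad W_w(v)=\int_{|v|}^\infty2u\sum_{k\in I_w}b_k(u)\,du .$$

**Lemma 2.3.** $\mathrm{MSE}(\mathrm{med}_{w,\alpha},\theta)=R+H_w-W_w(\alpha-\theta)$.

*Proof.* By translation and symmetry, assume $\theta=0\le\alpha$. The rule projects $\alpha$ onto $[L,U]$, where $L$ and $U$ are the order statistics of ranks $(n+1\mp w)/2$. Thus
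$$U^2-\mathrm{med}_{w,\alpha}^2=\int_\alpha^\infty2u\,\mathbf 1[L\le u<U]\,du.$$
Take expectations, using $\mathbb EU^2=R+H_w$ and $\Pr[L\le u<U]=\sum_{k\in I_w}b_k(u)$. ∎

The phantoms have a fixed cost $H_w$ and a benefit $W_w$ that depends on their location. For even $n$ we have $H_1=0$, which recovers the result of CPS.

## 3. Symmetric Distributions

We first show that, apart from the term $A_*$, any saving at a fixed mean must be paid for at distant means. For $e=(e_k)_{k>n/2}$ with entries in $[0,1]$, define
$$G(e)=A_*+2\sum_{k>n/2}e_kA_k,\qquad \Lambda(e)=\sum_{k>n/2}e_k(A_{n-k}-A_k).$$
Let $\xi_T$ be uniform on $[-2T,-T]\cup[T,2T]$.

**Lemma 3.1.** *Let $h_T$ be truthful one-group estimators, indexed by a sequence $T\to\infty$. There are a vector $e$ and a subsequence along which, for every $D\in\mathcal D$ and $\theta\in\mathbb R$,*
$$\liminf \mathrm{MSE}(h_T,\theta)\ge R-G(e),\qquad \liminf\mathbb E\,\mathrm{MSE}(h_T,\xi_T)\ge R+\Lambda(e).$$

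*Proof.* Let $q_T$ be given by Lemma 2.2, and let $\zeta_T$ be uniform on $[T,2T]$. Pass to a subsequence on which $\mathbb Eq_T(\pm\zeta_T,k)$ converges to some $q^\pm(k)$ for every $k$. Set
$$p_k=\tfrac12\big(q^+(k)+1-q^-(n-k)\big),\qquad e_k=1-p_k.$$

For fixed $t$, monotonicity gives $\liminf q_T(t,k)\ge q^+(k)$ and $\limsup q_T(t,k)\le q^-(k)$. By (2) and Fatou's lemma, the first limit inferior is at least $2\sum_{k>n/2}p_kA_k=R-G(e)$.

Shifting the argument by a fixed $u$ changes $\mathbb Eq_T(\pm\zeta_T,k)$ by at most $|u|/T$. So at $\theta=\xi_T$, the expectation of the bracket in (2) tends to $p_k+1-p_{n-k}$. By Fatou's lemma, the second limit inferior is at least
$$\sum_{k=0}^n\big[p_kA_k+(1-p_k)A_{n-k}\big].$$
A term with $k\le n/2$ is at least $A_{n-k}$. A term with $k>n/2$ equals $A_k+e_k(A_{n-k}-A_k)$. These bounds sum to $R+\Lambda(e)$. ∎

The estimator of CPS needs no knowledge of $D$. Under that requirement, additional groups do not increase the best saving.

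**Proposition 3.2.** *Suppose that a truthful $g$ dominates the medians for every $D\in\mathcal D$. Then $\mathbb E_\theta(g_i-\theta_i)^2\ge R-A_*$ for all $D\in\mathcal D$, $\theta$ and $i$. For even $n$, the rule $\mathrm{med}_{1,\alpha}$ attains this bound at $\theta_i=\alpha$.*

*Proof.* Fix $D$, $\theta$ and $i$. Let $h$ use its input as group $i$, simulate the other groups from $D$ and $\theta$, and return $g_i$. Apply Lemma 3.1 to the constant sequence $h$. It suffices to show that $e=0$.

Let $D'=(1-\eta)D+\eta\,\mathcal N(0,M^2)$ with $0<\eta\le1/2$, and mark its quantities with primes. Under $D'$, all noise outside group $i$ comes from the component $D$ with probability at least $2^{-nd}$. Domination for $D'$ therefore bounds the MSE of $h$ under $D'$ by $d2^{nd}R'$ at every mean. By Lemma 3.1,
$$e_kA'_{n-k}\le R'+\Lambda'(e)\le d2^{nd}R'\qquad(k>n/2).$$
This immediately gives $e_n=0$.

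Let $\bar\Phi$ be the standard Gaussian tail. For $\ell\ge1$,
$$\lim_{M\to\infty}M^{-2}A'_\ell=\int_0^\infty2u\binom n\ell(\eta\bar\Phi(u))^\ell(1-\eta\bar\Phi(u))^{n-\ell}du .$$
Indeed, binomial probabilities are Lipschitz in the success probability, and $\int_0^\infty 2u\bar F(Mu)\,du=O(M^{-2})$. As $\eta\to0$, the displayed limit is $\Theta(\eta^\ell)$, so $\lim_M M^{-2}R'=\Theta(\eta^{\lceil n/2\rceil})$. Since $n-k<\lceil n/2\rceil$, every $e_k$ is zero.

The last claim follows from Lemma 2.3 and $W_1(0)=A_{n/2}$. ∎

From now on $D$ is known. A loss in one group may then be covered by savings in others. The next lemma tracks this as the means are moved far away one at a time.

**Lemma 3.3.** *Let $g$ be truthful with $S_g\ge-\varepsilon$ everywhere, and fix $\theta^\circ\in\mathbb R^d$. There are vectors $e^1,\dots,e^d$ such that, with $G_j=G(e^j)$, $\Lambda_j=\Lambda(e^j)$ and $G_0=0$,*
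$$S_g(\theta^\circ)\le dG_d,\qquad (d-j)\Lambda_{j+1}\le jG_j+\varepsilon\quad(0\le j<d). \tag{3}$$

*Proof.* Translate so that $\theta^\circ=0$. For a set $J$ of groups, let $\nu_{T,J}$ be the prior that sets the means in $J$ to $0$ and draws the others independently as $\xi_T$.

Define a truthful one-group estimator $h_{T,j}$ as follows. It draws a uniformly random pair $(i,J)$ with $i\notin J$ and $|J|=j-1$. It simulates the groups other than $i$ with means drawn from $\nu_{T,J}$, uses its input as group $i$, and returns $g_i$.

For $j<d$, average $S_g$ over a uniformly random $J$ of size $j$ and over $\theta\sim\nu_{T,J}$. This gives
$$j\big(R-\mathrm{MSE}(h_{T,j},0)\big)-(d-j)\big(\mathbb E\,\mathrm{MSE}(h_{T,j+1},\xi_T)-R\big)\ge-\varepsilon ,$$
where the first term is absent for $j=0$. Also, $S_g(0)=d(R-\mathrm{MSE}(h_{T,d},0))$. Now apply Lemma 3.1 to all $d$ sequences along a common subsequence. ∎

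**Theorem 3.4.** *Let $n=2m+1\ge3$ and $D\in\mathcal D$, and put*
$$\beta=\frac{A_m+A_{m+1}}{A_m-A_{m+1}}.$$
*If $g$ is truthful and $S_g\ge-\varepsilon$ everywhere, where $\varepsilon\geq0$, then $S_g\le(\beta^d-1)\varepsilon$ everywhere. In particular, a truthful estimator that dominates the medians has zero saving at every $\theta$.*

*Proof.* Since $A_k/\binom nk$ decreases, $A_{n-k}/A_k\ge A_m/A_{m+1}$ for all $k\ge m+1$. As $A_*=0$, it follows that $\Lambda(e)\ge\kappa G(e)$, where $\kappa=(A_m-A_{m+1})/(2A_{m+1})$.

Substitute this in (3) and multiply by $\binom dj\kappa^j$:
$$(j+1)\binom d{j+1}\kappa^{j+1}G_{j+1}\le j\binom dj\kappa^jG_j+\binom dj\kappa^j\varepsilon .$$
Summing over $0\le j<d$ gives $\kappa^d\,dG_d\le((1+\kappa)^d-\kappa^d)\varepsilon$. Finally, $1+1/\kappa=\beta$. ∎

## 4. Gaussian Distributions

In this section $D=\mathcal N(0,1)$; any known common variance reduces to this case by scaling. Define
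$$\Gamma(n,d)=\sup\Big\{\frac{S_g(\theta)}{dR}\ :\ \theta\in\mathbb R^d,\ g\text{ is truthful and dominates the medians}\Big\}.$$
For odd $n\geq3$, Theorem 3.4 gives $\Gamma(n,d)=0$. The following informal example, which the proofs do not use, shows why even $n$ is different.

**Example 4.1.** Measure error in units of $R$. For small $\tau$, using $\tau\sqrt n$ phantoms saves about $\tau$ when they are well placed and costs about $\tau^2$ when they are not. A single phantom saves about $n^{-1/2}$ at no cost.

Suppose that the reports of group 2 indicate that its single phantom is well placed. Group 1 can then afford a loss of about $n^{-1/2}$, so it can take $\tau\approx n^{-1/4}$. If its phantoms also appear well placed, a third group can take $\tau\approx n^{-1/8}$, and so on.

Our main theorem shows that this process can be carried out with exact domination, and that nothing does better.

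**Theorem 4.2.** *There is an absolute constant $c>0$ such that for all even $n$ and all $d\ge1$, writing $N=d\,n^{-1/2^d}$,*
$$c\min\{1,N\}\le\Gamma(n,d)\le\min\{1,49N\}.$$
*Moreover, $\Gamma(n,d)\to1$ whenever $n\to\infty$ through even values and $N\to\infty$. Both positive statements are achieved by deterministic estimators that are anonymous within each group and keep each estimate within the range of its group's reports.*

**Corollary 4.3.** *Let $d_*>1$ be the real solution of $d_*^{\,2^{d_*}}=n$, so that $d_*\sim\log_2\ln n$. Fix $a>0$, and let $n\to\infty$ through even values. Then $\Gamma(n,d)\to0$ if $d\le d_*-a$, and $\Gamma(n,d)\to1$ if $d\ge d_*+a$.*

*Proof.* In the first case $N\le d_*^{1-2^a}\to0$. In the second, $N\ge d_*^{1-2^{-a}}\to\infty$. ∎

To prove the theorem, we first estimate the quantities of Section 2. We then show how to combine $d$ one-group rules so that the savings of each cover the losses of the one before it.

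Let $B_k=\binom nk2^{-n}$, so that $B_k\le n^{-1/2}$, and let $\pi_w=\sum_{k\in I_w}B_k$.

**Lemma 4.4.** *The following bounds hold.*

1. *$A_k\le4B_k/n$ for $k\ge n/2$, and $1/n\le R\le4/n$.*
2. *$A_{n-k}-A_k\ge (k-n/2)A_k/\sqrt n$ for $k>n/2$.*
3. *For each $K$ there is a constant $C_K$ such that $H_w\le C_Kw^2/n^2$ whenever $w\le K\sqrt n$.*
4. *$W_w(v)\ge(2\pi_w/n)e^{-nv^2/2}$. Also, $\pi_w\ge\frac14\min\{1,w/\sqrt n\}$ and $\pi_w\geq 1-n/w^2$.*

*Proof.* For $u\ge0$, let $Q=4F\bar F$ and $\lambda=\ln(F/\bar F)$. With $s=k-n/2$,
$$b_k=B_kQ^{n/2}e^{-s\lambda}.$$
The number $1-Q(u)=(2F(u)-1)^2$ is the planar Gaussian measure of $[-u,u]^2$. Comparing this square with its inscribed and circumscribed discs gives
$$e^{-u^2}\le Q(u)\le e^{-u^2/2}.$$
Hence $\lambda'=4F'/Q\ge4/\sqrt{2\pi}$ and $e^\lambda=(2F)^2/Q\le(1+u)^2e^{u^2}$. Therefore
$$4u/\sqrt{2\pi}\le\lambda(u)\le2u+u^2.$$

*Part 1.* For $s\ge0$ we have $A_k\le B_k\int_0^\infty2ue^{-nu^2/4}du=4B_k/n$. Summing gives $R\le4/n$. The sample mean is independent of the difference between the median and the sample mean, so $R\ge1/n$.

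*Part 2.* Using $e^{s\lambda}-e^{-s\lambda}\ge s\lambda$ and Part 1,
$$A_{n-k}-A_k\ge \frac{4sB_k}{\sqrt{2\pi}}\int_0^\infty2u^2e^{-nu^2/2}du=\frac{4sB_k}{n^{3/2}}\ge\frac{sA_k}{\sqrt n}.$$

*Part 3.* There are finitely many pairs $(n,w)$ with $n<16K^2$, and each has finite $H_w$. So assume $n\ge16K^2$. Each term of $H_w$ has $0<s\le w/2\le K\sqrt n/2\le n/8$. Use $e^y-e^{-y}\le2ye^y$ and substitute $u=v/\sqrt n$ to get
$$A_{n-k}-A_k\le\frac{s}{n^2}\int_0^\infty4v(2v+v^2)e^{Kv-v^2/8}dv .$$
There are at most $w$ such terms.

*Part 4.* Pairing $k$ with $n-k$ gives $\sum_{k\in I_w}b_k\ge\pi_wQ^{n/2}\ge\pi_we^{-nu^2/2}$. Integration gives the bound on $W_w$. By Chebyshev's inequality, the at most $3\sqrt n$ integers with $|k-n/2|<\sqrt n$ carry binomial mass at least $3/4$. Since $I_w$ indexes the $w$ largest masses, the first bound on $\pi_w$ follows. The second is Chebyshev's inequality again. ∎

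For a group with sample mean $\bar x$, write $Y=n\bar x^2$. A Gaussian integral gives, for $\sigma>0$,
$$\mathbb E_\theta\, e^{-Y/(2\sigma^2)}=\frac{\sigma}{\sqrt{1+\sigma^2}}\exp\Big(-\frac{n\theta^2}{2(1+\sigma^2)}\Big). \tag{4}$$

Until the end of the proof of Theorem 4.2, $n$ is even. Our estimator has levels $j=0,\dots,d-1$, with parameters
$$r_j=\tfrac54\,2^jd,\qquad \sigma_j^2=\frac{r_j}{d-j}.$$
Since $d/(d-j)\le j+1\le2^j$, we have $\frac54\le\sigma_j^2\le\frac54 4^j$.

**Definition 4.5.** *For $c,\gamma\ge0$, a $(c,\gamma)$-rule for level $j$ is a mixture $h$ of rules $\mathrm{med}_{w,\alpha}$ for which there is a concave nondecreasing function $\psi:[0,\infty)\to\mathbb R$ with*
$$\psi\le c,\qquad \psi(\sigma_j^2)\le-\gamma,\qquad n\big(\mathrm{MSE}(h,\theta)-R\big)\le\mathbb E_\theta\psi(Y)\ \text{ for all }\theta .$$

Such a rule has MSE at most $R$ at $\theta=0$, because $\mathbb E_0\psi(Y)\le\psi(1)\le0$.

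**The cascade.** Fix $\eta\in(0,1/2]$ and a $(c_j,\gamma_j)$-rule $h_j$ for each level $j$. Put $\omega_0=1-\eta$ and $\omega_j=\eta2^{-j}$ for $j\ge1$. Let
$$\varphi(t)=\min\{1,\max\{0,10(1-t)\}\}.$$
For group $i$, take the $d-1$ values $Y_{i'}$ of the *other* groups, discard the $j$ largest, and let $s_{ij}$ be the sum of the rest. Set $p_{ij}=\varphi(s_{ij}/r_j)$. The cascade applies $h_j$ to group $i$ with probability $\omega_jp_{ij}$, and applies the median with the remaining probability. It is truthful because no agent affects which rule is applied to her group.

**Lemma 4.6.** *Suppose that $c_{d-1}=0$ and*
$$(j+11)\,\omega_jc_j\le(d-j-1)\,\omega_{j+1}\gamma_{j+1}\qquad(0\le j\le d-2). \tag{5}$$
*Then the cascade $g$ dominates the medians. In fact,*
$$nS_g(\theta)\ge d\,\omega_0\gamma_0\,\mathbb E_\theta\,\varphi\Big(\sum_iY_i/r_0\Big).$$

*Proof.* Let $\psi_j$ be the function associated with $h_j$. Since $p_{ij}$ is independent of group $i$,
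$$-nS_g(\theta)\le\mathbb E_\theta\sum_j\omega_j\sum_ip_{ij}\psi_j(Y_i). \tag{6}$$
We bound the sum pointwise. Relabel so that $Y_1\le\dots\le Y_d$. Put $t_k=Y_1+\dots+Y_k$, with $t_0=0$, and $P_j=\varphi(t_{d-j}/r_j)$.

Fix $j$ and let $k=d-j$. Then $s_{ij}=t_k-Y_i$ for $i\le k$, and $s_{ij}=t_{k-1}$ for $i\ge k$. In particular, $p_{ij}\ge P_j$ for $i\le k$. Hence
$$\sum_ip_{ij}\psi_j(Y_i)\le P_j\sum_{i\le k}\psi_j(Y_i)+c_jE_j,\qquad\text{where } E_j=\sum_{i\le k}(p_{ij}-P_j)+\sum_{i>k}p_{ij}.$$
If $P_j>0$, then $t_k/k<\sigma_j^2$. By concavity and monotonicity of $\psi_j$, the first term on the right is therefore always at most $-k\gamma_jP_j$.

We claim that $E_j\le(j+11)P_{j+1}$ for $j\le d-2$. There are two cases.

- If $t_{k-1}\ge r_j$, then $P_j$ and all $p_{ij}$ vanish, so $E_j=0$.
- If $t_{k-1}<r_j$, then $P_{j+1}=\varphi(t_{k-1}/(2r_j))=1$. Since $\varphi$ is $10$-Lipschitz, the terms of $E_j$ with $i<k$ sum to at most $10t_{k-1}/r_j\le10$. Each of the other $j+1$ terms is at most $1$.

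As $c_{d-1}=0$, the sum in (6) is at most
$$-\sum_{j=0}^{d-1}(d-j)\omega_j\gamma_jP_j+\sum_{j=0}^{d-2}(j+11)\omega_jc_jP_{j+1}.$$
By (5), this is at most $-d\omega_0\gamma_0P_0$. ∎

Next we construct rules with linear benefit and quadratic cost.

**Lemma 4.7.** *There is an absolute constant $C\ge1$ with the following property. For each level $j$ and each $0<\tau\le2^{-j-3}/C$, there is a $(C\tau^2,\,2^{-j-3}\tau)$-rule. If $\tau\le n^{-1/2}$, it is also a $(0,\,2^{-j-3}\tau)$-rule.*

*Proof.* Take $C=\max\{1,9C_1\}$, with $C_1$ from Lemma 4.4. Let $w$ be the least odd integer with $w\ge\tau\sqrt n$. Since $\tau\le1/8$, we have $w\le n-1$. If $\tau\le n^{-1/2}$, then $w=1$ and $H_w=0$. Otherwise $w\le3\tau\sqrt n\le\sqrt n$, so $nH_w\le C\tau^2$.

Let $h=\mathrm{med}_{w,\alpha}$ with $\alpha\sim\mathcal N(0,\sigma_j^2/n)$. By Lemmas 2.3 and 4.4,
$$n(\mathrm{MSE}(h,\theta)-R)\le nH_w-\frac\tau2\,\mathbb E\,e^{-n(\alpha-\theta)^2/2}
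=nH_w-\frac{\tau}{2\sqrt{1+\sigma_j^2}}\exp\Big(-\frac{n\theta^2}{2(1+\sigma_j^2)}\Big).$$
By (4), the right side equals $\mathbb E_\theta\psi(Y)$ for
$$\psi(y)=nH_w-\frac{\tau}{2\sigma_j}e^{-y/(2\sigma_j^2)}.$$
This function is concave, increasing, and at most $nH_w$. Since $2\sigma_j\le\sqrt5\,2^j$ and $e^{-1/2}/\sqrt5>1/4$,
$$\psi(\sigma_j^2)\le C\tau^2-2^{-j-2}\tau\le-2^{-j-3}\tau. \qquad ∎$$

The last lemma says how costly a level-0 rule the other levels can pay for.

**Lemma 4.8.** *For each $\eta\in(0,1/2]$ there is $\delta(\eta)>0$ with the following property. If $d\ge2$ and $h_0$ is a $(c_0,\gamma_0)$-rule for level $0$ with $0<c_0\le\delta(\eta)\min\{N,N^2\}$, then there are rules $h_1,\dots,h_{d-1}$ that satisfy the hypotheses of Lemma 4.6.*

*Proof.* Put $b=704/\eta$ and $\delta(\eta)=1/(16b^2C)$. Define
$$z=\frac{4b\sqrt{Cc_0}}d,\qquad \tau_j=\frac{d\,z^{2^j}}{bC\,4^{j+1}}\quad(1\le j\le d-1).$$
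The hypothesis gives $z\le N/d=n^{-1/2^d}<1$. Since $N\le d$, it also gives $\tau_1=bc_0/d\le1/(16C)$. Hence $\tau_j\le4^{1-j}\tau_1\le2^{-j-3}/C$.

Let $h_j$ be the rule of Lemma 4.7 with $\tau=\tau_j$. Because $\tau_{d-1}\le z^{2^{d-1}}\le n^{-1/2}$, we may take $c_{d-1}=0$.

For $j\ge1$ we have $\tau_{j+1}=b4^jC\tau_j^2/d$. Thus $\tau_{j+1}\ge b4^jc_j/d$ for all $0\le j\le d-2$. Using $d-j-1\ge d/(j+2)$, the right side of (5) is at least
$$\frac d{j+2}\cdot\eta2^{-j-1}\cdot2^{-j-4}\cdot\frac{b4^jc_j}d=\frac{22c_j}{j+2}.$$
The left side is at most $(j+11)2^{-j}c_j$. Since $(j+11)(j+2)\le22\cdot2^j$ for all integers $j\ge0$, (5) holds. ∎

**Proof of Theorem 4.2.** We prove the upper bound, the lower bound and the limit, and then remove the randomness.

*Upper bound.* Clearly $\Gamma\le1$. Given a vector $e$, write $z_s=e_{n/2+s}A_{n/2+s}$ for $1\le s\le n/2$. Lemma 4.4 gives $z_s\le4n^{-3/2}$ and $\sum_ssz_s\le\sqrt n\,\Lambda(e)$. Therefore
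$$\Big(\sum_sz_s\Big)^2\le2\sum_sz_s\sum_{s'\le s}z_{s'}\le8n^{-3/2}\sum_ssz_s\le\frac{8\Lambda(e)}n .$$
It follows that $nG(e)\le4n^{-1/2}+\sqrt{32n\Lambda(e)}$. By Cauchy–Schwarz,
$$(nG(e))^2\le48\big(1/n+n\Lambda(e)\big).$$

Let $g$ be truthful and dominate the medians. Lemma 3.3 with $\varepsilon=0$ gives $\Lambda_{j+1}\le dG_j$. We show by induction that $nG_j\le49d\,n^{-1/2^j}$. This is trivial for $j=0$, and the inductive step is
$$(nG_{j+1})^2\le48\big(1/n+49d^2n^{-1/2^j}\big)\le48\cdot50\,d^2n^{-1/2^j}\le49^2d^2n^{-1/2^j}.$$
Since $R\ge1/n$, we obtain $S_g(\theta^\circ)/(dR)\le nG_d\le49N$ for every $\theta^\circ$.

*Lower bound.* For $d=1$, the rule $\mathrm{med}_{1,0}$ dominates the median. Its relative saving at $0$ is $W_1(0)/R\ge1/(8\sqrt n)=N/8$.

For $d\ge2$, take $\eta=1/2$ and
$$\tau_0=\min\Big\{\frac1{8C},\sqrt{\frac{\delta(1/2)}C}\Big\}\cdot\min\{1,N\}.$$
Lemma 4.7 supplies a $(C\tau_0^2,\tau_0/8)$-rule for level 0, and Lemma 4.8 extends it to a dominating cascade $g$. At $\theta=0$ we have $\mathbb E\sum_iY_i=d$. By Markov's inequality, $\sum_iY_i\le9d/8=0.9\,r_0$ with probability at least $1/9$. Lemma 4.6 and $R\le4/n$ now give $S_g(0)/(dR)\ge\tau_0/576$.

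*The limit.* Fix $\eta\in(0,1/4]$, and let $w$ be the least odd integer with $w\ge2\sqrt{n/\eta}$. For large $n$ we have $w\le n-1$. Take $h_0=\mathrm{med}_{w,0}$. By Lemmas 2.3 and 4.4,
$$\mathrm{MSE}(h_0,0)=2\sum_{k>\max I_w}A_k\le\frac{4(1-\pi_w)}n\le\frac\eta n\le\eta R .$$
Also, $W_w(0)-W_w(\theta)\le\theta^2$, and $nH_w$ is bounded by a constant depending only on $\eta$. So for all $\sigma$ that are large enough in terms of $\eta$,
$$n(\mathrm{MSE}(h_0,\theta)-R)\le-\tfrac34+\min\{n\theta^2,\,2(1+\sigma^2)\}.$$
By (4) and the inequality $\min\{t,1\}\le2(1-e^{-t})$ for $t\geq0$, the right side is at most $\mathbb E_\theta\psi(Y)$, where
$$\psi(y)=-\tfrac34+4(1+\sigma^2)\Big(1-\sqrt{1+\sigma^{-2}}\,e^{-y/(2\sigma^2)}\Big).$$
This function is concave and increasing. As $\sigma\to\infty$, it converges pointwise to $-\frac34+2(y-1)$, which equals $-\frac14$ at $y=\sigma_0^2=\frac54$. Fixing a large $\sigma$, we conclude that $h_0$ is a $(c_0,0)$-rule for level 0, where $c_0=4(1+\sigma^2)$ depends only on $\eta$.

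Once $N$ is large, Lemma 4.8 extends $h_0$ to a dominating cascade. At $\theta=0$, each of its rules has MSE at most $R$. Each group uses $h_0$ with probability at least $(1-\eta)\Pr[\chi^2_{d-1}\le9d/8]$. This tends to $1-\eta$, because $d\ge N\to\infty$. Hence $\liminf\Gamma(n,d)\ge(1-\eta)^2$, and $\eta$ was arbitrary.

*Removing the randomness.* Let $d\ge2$. The residual sum of squares of group $i+1$, indexed cyclically, has distribution $\chi^2_{n-1}$. It is independent of the samples of group $i$ and all the sample means, taken jointly. Transform it to a uniform variable and use it for all the random choices made for group $i$. The MSE of each coordinate is unchanged.

Once the other groups' reports are fixed, group $i$ now faces either the median or a fixed rule $\mathrm{med}_{w,\alpha}$ with $w\le n-1$. The resulting estimator is therefore truthful and has the stated properties. ∎

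We close the section by showing that the bound for odd $n$ is exact.

**Proposition 4.9.** *For Gaussian noise, every $n=2m+1\ge3$ and every $d$, there are $\varepsilon>0$ and a randomized truthful $g$ with $S_g\ge-\varepsilon$ everywhere and $S_g(0)=(\beta^d-1)\varepsilon$.*

*Proof.* The quantity $1+(\ln F)''(u)$ is the variance of a standard Gaussian conditioned to be at most $u$, so it is nonnegative. Thus $u^2+\ln(F(u)\bar F(u))$ is even and convex, and hence nondecreasing for $u\ge0$. Consequently,
$$W_2(v)=\binom nm\int_0^\infty\Big[(F\bar F)\big(\sqrt{t+v^2}\big)\Big]^m dt\ge e^{-mv^2}W_2(0).$$
We also have $W_2(0)=\beta H_2$. Put $v_i=e^{-m\theta_i^2}$. By Lemma 2.3, using $\mathrm{med}_{2,0}$ in group $i$ saves at least $W_2(0)(v_i-1/\beta)$.

Let group $i$ use $\mathrm{med}_{2,0}$ with probability $(\beta\sqrt n)^{1-i}\prod_{j>i}e^{-mY_j}$, and the median otherwise. This is truthful. By (4), $\mathbb E\,e^{-mY_j}=v_j/\sqrt n$. With $a=n^{-(d-1)/2}W_2(0)$, a telescoping sum gives
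$$S_g(\theta)\ge a\sum_{i=1}^d\beta^{1-i}(v_i-1/\beta)\prod_{j>i}v_j=a\Big(\prod_{i=1}^dv_i-\beta^{-d}\Big),$$
with equality at $\theta=0$. Take $\varepsilon=a\beta^{-d}$. ∎

## 5. Discussion

The contrast between odd and even $n$ does not come from a change in the benchmark. Deleting a random sample from $2m$ samples and taking the median of the rest returns the left or right median with equal probability. So $R$ is the same for $n=2m-1$ and $n=2m$. With $2m-1$ Gaussian samples per group, no truthful estimator can improve on this error anywhere without exceeding it elsewhere. With one more sample per group, large $m$, and enough groups, almost all of it can be removed at any prescribed mean vector.

We have not optimized the constants, and those in the construction are too small to be of practical use. The construction also relies on Gaussian noise. Proposition 3.2 shows that some restriction on the noise is necessary, and it would be interesting to know whether a shape constraint such as log-concavity suffices.

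Finally, our estimators are truthful for individuals who care only about their own group. They need not resist coalitions that span several groups, since each group influences the phantoms of the others. How much shrinkage survives such coalitions remains open.

## References

Barak, Z. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

Bickel, P. J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press, 1983.

Border, K. C. and Jordan, J. S. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50:153–170, 1983.

Caragiannis, I., Procaccia, A. D., and Shah, N. Truthful univariate estimators. In *Proceedings of the 33rd International Conference on Machine Learning (ICML)*, 2016.

Ehlers, L., Peters, H., and Storcken, T. Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences. *Journal of Economic Theory*, 105:408–434, 2002.

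Eliaz, K. and Spiegler, R. The model selection curse. *American Economic Review: Insights*, 1:127–140, 2019.

Goldberg, A. V., Hartline, J. D., Karlin, A. R., Saks, M., and Wright, A. Competitive auctions. *Games and Economic Behavior*, 55:242–269, 2006.

Gutmann, S. Stein's paradox is impossible in problems with finite sample space. *Annals of Statistics*, 10:1017–1020, 1982.

Hodges, J. L. and Lehmann, E. L. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

Huang, Y., Pan, Y., Mitzenmacher, M., Tambe, M., and Chen, Y. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

James, W. and Stein, C. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, vol. 1, pp. 361–379, 1961.

Jia, J. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.

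Moulin, H. On strategy-proofness and single peakedness. *Public Choice*, 35:437–455, 1980.

Stein, C. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium*, vol. 1, pp. 197–206, 1956.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.
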